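\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\nd}{\mathscr{N}}
\newcommand{\tr}{\mathscr{T}}

\title{A short proof of the plug-and-play dual-tree runtime bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual-tree algorithms speed up computations over all pairs of query and reference
points by discarding many pairs at once. Curtin, Lee, March, and Ram bounded the
running time of every such algorithm that uses the standard cover tree
traversal. Their proof divides the execution into three phases and analyzes each
in a different way. We prove the same theorem with no division into phases: the
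reference recursions at a query node occur at distinct integer scales, and one
inequality confines these scales to a short interval. The proof needs no extra
assumptions and starts from the definition of the cover tree.
\end{abstract}

\section{Dual-tree algorithms}

Nearest neighbor search, kernel density estimation, and range search can each be
solved by comparing every query point with every reference point. With $N$
points of each kind, that takes $N^2$ comparisons. The dual-tree algorithms of
\citet{gray2001} save work by building a tree on each set and descending the two
trees together. In the formulation of \citet{curtin2013}, the problem enters
through just two functions: \texttt{BaseCase()} processes a pair of points, and
\texttt{Score()} decides whether a pair of nodes may be discarded.

Worst-case guarantees for these algorithms are usually stated for the cover tree
\citep{bkl2006}. The analyses of \citet{ram2009} and \citet{curtin2014} treat
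particular problems; see \citet{ek-gaps} for gaps in several early cover tree
proofs. \citet[Theorem 1]{curtin2015} obtained a bound that holds for any choice
of the two functions, so that the main task left for a given problem is to bound
how many reference nodes survive pruning at one time. Later, \citet{ek-paired}
analyzed a related traversal of compressed cover trees in terms of a different
parameter.

Here we give a simpler proof of the theorem of \citet{curtin2015}. In the middle
one of their three phases, they pay for the reference recursions at a query node
with the levels missing above that node. We observe that if this range of levels
is lengthened by the same amount at every node, then it covers all recursions
below the query root. No analysis of the end of the traversal is then needed,
and a trivial bound valid at every node pays for the root.

Section \ref{sec:prelim} defines cover trees and proves the three standard facts
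that we use. Section \ref{sec:imbalance} recalls tree imbalance. Section
\ref{sec:bound} describes the traversal, proves the theorem, and compares the
argument with earlier ones.

\section{Preliminaries}
\label{sec:prelim}

A dataset is a finite set of at least two points in a space with metric $d$. Our
notation, collected in Table \ref{tab:notation}, follows \citet{curtin2015}. The
subscripts $q$ and $r$ mark objects on the query side and the reference side.

\begin{table}[htb]
\centering\small
\begin{tabular}{|c|l|}
\hline
{\bf Symbol} & {\bf Meaning} \\ \hline
$S$, $\tr$ & A dataset and an explicit cover tree on it \\ \hline
$\nd_i$, $p_i$, $s_i$ & A node, its point, and its scale \\ \hline
$s^{\min}$ & Least scale of a non-leaf node of $\tr$ \\ \hline
$\delta$ & Least distance between distinct points of $S$ \\ \hline
$c$ & Expansion constant of $S$ \\ \hline
\end{tabular}
\caption{Notation.}
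\label{tab:notation}
\end{table}

\subsection{The cover tree}

A cover tree on $S$ \citep{bkl2006} has a level $C_s \subseteq S$ for each
integer \emph{scale} $s$. The level is a single point when $s$ is large enough
and all of $S$ when $s$ is small enough. Three conditions hold for every $s$:
\begin{itemize}
\item \emph{(Nesting)} $C_s \subseteq C_{s-1}$.
\item \emph{(Covering)} Each point of $C_{s-1}$ is assigned a parent in $C_s$ at
distance at most $2^s$.
\item \emph{(Separation)} Distinct points of $C_s$ are more than $2^s$ apart.
\end{itemize}
The pairs $(p,s)$ with $p \in C_s$ form the infinite \emph{implicit} tree. By
separation, $(p,s-1)$ is always a child of $(p,s)$.

Algorithms use the \emph{explicit} tree $\tr$. Its non-leaf nodes are the
implicit nodes with at least two children. It also has one leaf of scale
$-\infty$ for each point $p$, placed at the end of the chain
$(p,s),(p,s-1),\dots$. The parent of a node is its nearest retained ancestor.
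Thus the children of a non-leaf node hold the same points as its implicit
children, although they may lie several scales below it.

\subsection{Expansion constant}

\begin{defn}[\citealp{karger2002}]
Write $B(p,\rho) = \{x \in S : d(p,x) \le \rho\}$. The \emph{expansion constant}
of $S$ is the least $c \ge 2$ for which $|B(p,2\rho)| \le c\,|B(p,\rho)|$
whenever $p \in S$ and $\rho > 0$.
\end{defn}

The following facts are known. Parts (a) and (c) are the space and width bounds
of \citet{bkl2006}, and part (b) is used by \citet{curtin2015}. We include the
usual proofs for completeness.

\begin{lemma}
\label{lem:facts}
In an explicit cover tree on $S$:
\begin{enumerate}
\item[(a)] there are fewer than $|S|$ non-leaf nodes, and so fewer than $2|S|$
nodes;
\item[(b)] $s^{\min} - 1 < \log_2 \delta \le s^{\min}$;
\item[(c)] every node has at most $c^4$ children.
\end{enumerate}
\end{lemma}

\begin{proof}
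(a) There are $|S|$ leaves, and every other node has at least two children.

(b) Nothing branches below scale $s^{\min}$, so $C_{s^{\min}-1} = S$, and
separation gives the first inequality. A node of scale $s^{\min}$ has a child
holding a different point, so covering gives the second.

(c) Let $X$ be the set of points held by the children of a non-leaf node of
scale $s$, and put $\rho = 2^{s-2}$. Distances between distinct points of $X$
lie in $(2\rho, 8\rho]$. Hence the balls $B(x,\rho)$, $x \in X$, are disjoint,
and all lie in $B(y,16\rho)$ for any $y \in X$. Choosing $y$ to minimize
$|B(y,\rho)|$ gives
$|X|\,|B(y,\rho)| \le |B(y,16\rho)| \le c^4 |B(y,\rho)|$.
\end{proof}

\section{Tree imbalance}
\label{sec:imbalance}

An edge of the explicit tree can skip levels. The imbalance counts the skipped
levels that lie above $s^{\min}$.

\begin{defn}[\citealp{curtin2015}]
The \emph{imbalance} of a node $\nd_i$ with parent $\nd_p$ is
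\begin{equation}
\label{eq:imbalance}
i_n(\nd_i) = \max\bigl(s_p - \max(s_i, s^{\min}) - 1,\; 0\bigr).
\end{equation}
The root has imbalance $0$. The imbalance $i_t(\tr)$ of the tree is the sum of
the imbalances of its nodes.
\end{defn}

The original definition lists two formulas, $s_p - s_i - 1$ for a non-leaf and
$\max(s_p - s^{\min} - 1, 0)$ for a leaf. Equation \eqref{eq:imbalance} agrees
with both, since $s^{\min} \le s_i < s_p$ for a non-leaf and $s_i = -\infty$ for
a leaf.

\section{General runtime bound}
\label{sec:bound}

Algorithm \ref{alg:traversal} is the traversal of \citet{curtin2014} analyzed by
\citet{curtin2015}.\footnote{In line \ref{line:query}, the pseudocode of the
January 2015 preprint passes $\nd_q$ to \texttt{Score()}, while its text passes
the child. Our proof applies to both versions, because it never uses the value
that \texttt{Score()} returns.} The first call receives the root of $\tr_q$ and
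the set consisting of the root of $\tr_r$. Every call is either a
\emph{reference recursion} or a \emph{query recursion}; a query recursion at a
leaf simply returns. No member of $R$ is ever an ancestor of another, so
duplicates cannot arise and the sets can be stored as lists.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\STATE {\bf Input:} a query node $\nd_q$ and a set $R$ of reference nodes
\STATE $s \gets$ the largest scale of a node in $R$, or $-\infty$ if $R$ is empty
\IF{$s > s_q$}
  \STATE \COMMENT{Reference recursion.}
  \STATE call \texttt{BaseCase}$(p_q,p_r)$ for each $\nd_r \in R$
  \STATE $\widetilde R \gets R$ with every node of scale $s$ replaced by its
  children
  \STATE recurse on $\nd_q$ and
  $\{\nd_r \in \widetilde R : \texttt{Score}(\nd_q,\nd_r) \ne \infty\}$
\ELSE
  \STATE \COMMENT{Query recursion.}
  \FORALL{children $\nd_{qc}$ of $\nd_q$}
    \STATE recurse on $\nd_{qc}$ and
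    $\{\nd_r \in R : \texttt{Score}(\nd_{qc},\nd_r) \ne \infty\}$
    \label{line:query}
  \ENDFOR
\ENDIF
\end{algorithmic}
\caption{The cover tree dual-tree traversal.}
\label{alg:traversal}
\end{algorithm}

The reference set may have finer detail than the query set. With $N = |S_r|$,
this is measured by
\[
\ell = \max\bigl(\log_2(\delta_q/\delta_r),\, 0\bigr),
\qquad
\theta = N \min(\ell, N).
\]
This $\theta$ is the quantity
$\max\{\min[O(N\log_2(\delta_q/\delta_r)),\, O(N^2)],\, 0\}$ of
\citet{curtin2015}, with its hidden constants moved into the $O(\cdot)$ of the
theorem.

\begin{thm}[\citealp{curtin2015}]
\label{thm:main}
Let $S_r$ have $N$ points and expansion constant $c_r$, and let $S_q$ have
$O(N)$ points. Suppose that each call to {\tt BaseCase()} takes time at most
$\chi \ge 1$, that each call to {\tt Score()} takes time at most $\psi \ge 1$,
and that $R^*$ is the largest input set $R$ that occurs in the traversal. Then
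Algorithm \ref{alg:traversal} runs in time
\[
O\bigl(c_r^4\, |R^*|\, \chi \psi\, (N + i_t(\tr_q) + \theta)\bigr).
\]
\end{thm}

\begin{proof}
Charge each call for scanning its input set, for its base cases, and for the
work its caller did to build that set. This accounts for all the work. By Lemma
\ref{lem:facts}(c), building an input set means listing and scoring at most
$c_r^4|R^*|$ nodes. So each call costs $O(|R^*|(\chi + c_r^4\psi))$, which is
$O(c_r^4|R^*|\chi\psi)$, and it remains to count the calls.

The calls at a query node $\nd_q$ form a single chain: some number $k(\nd_q)$ of
reference recursions, and then one query recursion, which starts the chain of
each child. A reference recursion removes every node of scale $s$ and inserts
only lower nodes, so $s$ strictly decreases along the chain. In a reference
recursion $s > -\infty$, so $s$ is the scale of a non-leaf reference node. Lemma
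\ref{lem:facts}(a) therefore gives
\begin{equation}
\label{eq:cap}
k(\nd_q) < N.
\end{equation}

Now let $\nd_q$ have a parent $\nd_p$, and consider the value $s$ in any
reference recursion at $\nd_q$. We have $s \le s_p$, because the query recursion
at $\nd_p$ took place only when no reference scale in its input exceeded $s_p$.
We also have $s > s_q$, and Lemma \ref{lem:facts}(b), applied to each tree,
gives $s \ge \log_2\delta_r \ge \log_2\delta_q - \ell > s_q^{\min} - 1 - \ell$.
Hence, by \eqref{eq:imbalance},
\begin{equation}
\label{eq:window}
s_p \;\ge\; s \;>\; \max(s_q, s_q^{\min}) - 1 - \ell
\;\ge\; s_p - \bigl(i_n(\nd_q) + 2 + \ell\bigr).
\end{equation}
At most $i_n(\nd_q) + 3 + \ell$ integers $s$ satisfy \eqref{eq:window}. Together
with \eqref{eq:cap}, this shows that the chain at $\nd_q$ has at most
$i_n(\nd_q) + 4 + \min(\ell,N)$ calls.

The chain at the root has at most $N$ calls by \eqref{eq:cap}, and there are
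fewer than $2|S_q|$ query nodes. The total number of calls is thus at most
\[
N + i_t(\tr_q) + 2|S_q|\bigl(4 + \min(\ell,N)\bigr)
= O\bigl(N + i_t(\tr_q) + \theta\bigr). \qedhere
\]
\end{proof}

When the two datasets coincide, $\ell = 0$, and the proof gives the
monochromatic bound of \citet{curtin2015} with an explicit count.

\begin{cor}
If $S_q = S_r$ has $N$ points and expansion constant $c$, and
$\tr_q = \tr_r = \tr$, then Algorithm \ref{alg:traversal} makes at most
$9N + i_t(\tr)$ calls and runs in time
$O\bigl(c^4 |R^*| \chi\psi\, (N + i_t(\tr))\bigr)$.
\end{cor}

The closest argument to ours is the original one. \citet{curtin2015} estimate
the costs of query and reference recursions separately. They then sort the
reference recursions according to whether $s$ lies above, within, or below the
range of finite scales of the query tree. The first and third classes each have
their own lemma, and the second is counted by imbalance. The ingredients of our
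proof all appear there: a missing level pays for a recursion, there are only
$O(N)$ reference scales, and $\delta$ determines $s^{\min}$.

The simplification is to grant the allowance $\ell$ to every query node, although
only the leaves need it. More than half of the nodes are leaves, so this loses
at most a factor of two. In return, the single interval \eqref{eq:window}
replaces both the middle case and the lemma on recursions after the last query
recursion, and there is no boundary between the two to check. The bound
\eqref{eq:cap}, needed in any case for the $N^2$ in $\theta$, replaces the lemma
on recursions before the first query recursion. Finally, charging each input set
to the call that receives it gives both kinds of recursion the same cost.

\citet[Lemma 5.6]{ek-paired} also count reference scales query by query. For
their traversal of compressed cover trees, they bound the number of reference
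expansions by the height of the reference tree plus a paired imbalance. The
latter is the sum, over query points, of the number of nontrivial reference
levels at or below the level of the point. To obtain Theorem \ref{thm:main} along
that route, one would have to transfer their count to Algorithm
\ref{alg:traversal} and then bound the paired imbalance in terms of $i_t(\tr_q)$
and $\theta$. Inequality \eqref{eq:window} reaches these two quantities directly,
with no second kind of tree and no intermediate parameter.

\section{Conclusion}

The problem-independent runtime bound for cover tree dual-tree algorithms
follows from counting the integers in one interval per query node. Since Theorem
\ref{thm:main} has the hypotheses and the conclusion of the original result, it
can be used wherever that result is, including in the analyses of nearest
neighbor search, kernel density estimation, and range search by
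\citet{curtin2015}. Bounding $|R^*|$ remains a separate task for each problem.

\begin{thebibliography}{9}

\bibitem[Beygelzimer et~al.(2006)]{bkl2006}
A.~Beygelzimer, S.~Kakade, and J.~Langford.
Cover trees for nearest neighbor.
In \emph{Proceedings of the 23rd International Conference on Machine Learning},
pages 97--104, 2006.

\bibitem[Curtin and Ram(2014)]{curtin2014}
R.~R. Curtin and P.~Ram.
Dual-tree fast exact max-kernel search.
\emph{Statistical Analysis and Data Mining}, 7(4):229--253, 2014.

\bibitem[Curtin et~al.(2013)]{curtin2013}
R.~R. Curtin, W.~B. March, P.~Ram, D.~V. Anderson, A.~G. Gray, and C.~L.
Isbell, Jr.
Tree-independent dual-tree algorithms.
In \emph{Proceedings of the 30th International Conference on Machine Learning},
2013. arXiv:1304.4327.

\bibitem[Curtin et~al.(2015)]{curtin2015}
R.~R. Curtin, D.~Lee, W.~B. March, and P.~Ram.
Plug-and-play dual-tree algorithm runtime analysis.
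\emph{Journal of Machine Learning Research}, 16:3269--3297, 2015.
Cited here in the January 2015 version, arXiv:1501.05222.

\bibitem[Elkin and Kurlin(2022a)]{ek-gaps}
Y.~Elkin and V.~Kurlin.
Counterexamples expose gaps in the proof of time complexity for cover trees
introduced in 2006.
arXiv:2208.09447, 2022a.

\bibitem[Elkin and Kurlin(2022b)]{ek-paired}
Y.~Elkin and V.~Kurlin.
Paired compressed cover trees guarantee a near linear parametrized complexity
for all $k$-nearest neighbors search in an arbitrary metric space.
arXiv:2201.06553, 2022b.

\bibitem[Gray and Moore(2001)]{gray2001}
A.~G. Gray and A.~W. Moore.
`$N$-body' problems in statistical learning.
In \emph{Advances in Neural Information Processing Systems 13}, 2001.

\bibitem[Karger and Ruhl(2002)]{karger2002}
D.~R. Karger and M.~Ruhl.
Finding nearest neighbors in growth-restricted metrics.
In \emph{Proceedings of the 34th ACM Symposium on Theory of Computing},
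pages 741--750, 2002.

\bibitem[Ram et~al.(2009)]{ram2009}
P.~Ram, D.~Lee, W.~B. March, and A.~G. Gray.
Linear-time algorithms for pairwise statistical problems.
In \emph{Advances in Neural Information Processing Systems 22}, 2009.

\end{thebibliography}

\end{document}
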